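# Conjugates of Integral Functionals on Full Duals and Higher Duals

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Fix a complete σ-finite measure space $(T,\mathcal A,\mu)$ and a linear space $L$ of functions on $T$ with values in a real vector space $V$. Under suitable measurability conditions, an extended-real-valued function $f$ on $T\times V$ defines a functional

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt),\qquad x\in L. \tag{1}$$

We study its conjugate $I_f^*(\Lambda)=\sup\{\Lambda(x)-I_f(x)\mid x\in L\}$, where $\Lambda$ is a linear functional on $L$.

Rockafellar [10] proved two formulas for normal integrands on a separable reflexive Banach space, under properness assumptions. If $L$ is decomposable and $\Lambda$ has a measurable density $y:T\to V^*$, then $I_f^*(\Lambda)=I_{f^*}(y)$, where $f^*(t,\cdot)$ is the conjugate of $f(t,\cdot)$ [10, Theorem 2]. If $L=L^\infty_V$ and $f$ is convex, then for every continuous $\Lambda$

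$$I_f^*(\Lambda)=I_{f^*}(y)+\sup\{\Lambda_s(x)\mid I_f(x)<+\infty\}, \tag{2}$$

where $\Lambda_s$ is the singular part of $\Lambda$ and $y$ is the density of $\Lambda-\Lambda_s$ [10, Theorem 3].

Valadier [13] extended the first formula to Souslin locally convex spaces, and Bùi and Combettes [2] weakened its hypotheses further. For (2), see also Castaing and Valadier [3] and Pennanen and Perkkiö [9]. Strongly measurable functions with values in nonseparable spaces are treated by Garrido, Pérez-Aros and Vilches [4] and by Ruf [11]. Levin [7] has a general formula in which a lattice supremum takes the place of the pointwise conjugate. Duals of normed modules can also be described by liftings, as in Gigli, Lučić and Pasqualetto [5], but the fibres are then abstract spaces on which $f^*$ is not given.

The pointwise formulas in these works require the values of the density to be continuous for a Souslin topology, or the functions in $L$ to be strongly measurable. Both requirements can fail at the second conjugation. If $X$ is a separable Banach space with nonseparable dual, the dual of $L^1_X$ consists of functions that are only weak\* measurable. A density for an element of the bidual must take values in $X^{**}$, whose elements need not even be weak\* Borel on $X^*$. A similar obstacle arises for Orlicz spaces whose Young integrand is discontinuous at the origin. Ruf [11, §1] asks what their duals are.

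We remove this obstacle by passing from $T$ to an *enlargement*, a measure space over $T$ with the same measure algebra. The space $L$, the functional $I_f$ and the space of values are unchanged. The results are as follows.

* For a Souslin vector space $V$, formula (2) holds on one enlargement for all decomposable $L$, all $\Lambda$ satisfying two boundedness conditions, and all jointly measurable $f$ with $I_f\not\equiv+\infty$ (Theorem 2). The density is linear in $\Lambda$ and independent of $f$. This contains both formulas of [10], covers the whole bidual of $L^1_X$ for separable $X$, and answers Ruf's question for separable range spaces and σ-finite measures.
* For $1<r<\infty$ and any Banach space $X$, every dual $(L^r_X)^{(n)}$ is a space of $X^{(n)}$-valued functions on one enlargement. If $I_f$ and $I_f^*$ are not identically $+\infty$, the $n$th conjugate of $I_f$ is the integral of the $n$th conjugate of $f$. Here $f$ may be any jointly measurable integrand if $X$ is separable, and any Borel integrand independent of $t$ in general (Theorem 3).
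* For the bidual of $L^1_X$ with $X$ separable, the enlargement can be avoided over all measure spaces exactly when $X$ contains no copy of $\ell^1$ (Theorem 4).

The new step is the construction of densities that serve all integrands at once. The pasting argument that then gives (2) follows [10] and [7].

## §2. Systems of Integrands and Densities.

Let $L^0$ be the space of real measurable functions on $T$, modulo equality almost everywhere. An integral is taken to be $+\infty$ whenever the positive part of the integrand is not summable. We write $1_A$ for the characteristic function of $A$. The *indicator* of a set is $0$ on the set and $+\infty$ off it.

We allow the space of values to depend on $t$. Let $V_t$, $t\in T$, be real vector spaces with algebraic duals $V_t^\#$, and put $G=\{(t,v)\mid v\in V_t\}$. A *section* is a function $x$ with $x(t)\in V_t$ for all $t$. For $f:G\to[-\infty,+\infty]$, we write $f(x)$ for $t\mapsto f(t,x(t))$, and we put

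$$f^*(t,\eta)=\sup\{\langle v,\eta\rangle-f(t,v)\mid v\in V_t\},\qquad \eta\in V_t^\#.$$

Consider three objects:

* a linear space $\mathcal M$ of sections, stable under multiplication by real measurable functions;
* a class $\mathcal F$ of functions $G\to[-\infty,+\infty]$, called *integrands*;
* a nonempty class $\mathcal P$ of functions $p$ on $G$, called *gauges*, such that each $p(t,\cdot)$ is a finite seminorm, and $\mathcal P$ is stable under sums and under multiplication by nonnegative real measurable functions of $t$.

We call $(\mathcal M,\mathcal F,\mathcal P)$ a *system* if the following conditions hold.

**(S1)** $f(x)$ and $p(x)$ are measurable for all $x\in\mathcal M$, $f\in\mathcal F$ and $p\in\mathcal P$.

**(S2)** For each $x\in\mathcal M$, the indicator $\delta_x$ of the graph of $x$ belongs to $\mathcal F$.

**(S3)** Let $B\in\mathcal A$, and let finitely many $f_j\in\mathcal F$, $p_i\in\mathcal P$ and real numbers $\alpha_j,\gamma_i,a_{ij}$ be given. Suppose that the set of $t\in B$ at which the inequalities

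$$f_j(t,v_j)<\alpha_j\ \ \text{for all }j,\qquad p_i\Big(t,\sum_j a_{ij}v_j\Big)<\gamma_i\ \ \text{for all }i \tag{3}$$

can be solved with $v_j\in V_t$ is not null. Then there are $x_j\in\mathcal M$ such that $v_j=x_j(t)$ solves (3) on a measurable subset of $B$ of positive measure.

**Proposition 1.** *The following are systems.*

(a) (*Souslin systems.*) *The $V_t$ are subspaces of a Souslin Hausdorff topological vector space $V$, and $G\in\mathcal A\otimes\mathcal B(V)$. The space $\mathcal M$ consists of all Borel measurable sections, $\mathcal F$ of all jointly measurable functions on $G$, and $\mathcal P$ of all those that are finite seminorms in $v$.*

(b) *$V_t=X$ is an arbitrary Banach space, and $\mathcal M$ consists of the strongly measurable functions. The class $\mathcal F$ consists of the $\delta_x$ and the Borel functions of $v$ alone. The gauges are the functions $k(t)\|v\|$ with $k\ge0$ real and measurable.*

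*Proof.* In (a), the Borel σ-algebra of $V^m$ is the product σ-algebra, so the vector operations are measurable. In both cases, therefore, only (S3) needs proof.

For (a) we use the projection and selection theorem [3, Theorems III.22 and III.23]: if $Z$ is Souslin and $E\in\mathcal A\otimes\mathcal B(Z)$, then the projection of $E$ on $T$ is measurable, and $E$ has a measurable selection on that projection. Apply it to the set of solutions $(t,v_1,\dots,v_m)$ of (3) with $t\in B$, and extend the selection by $0$.

For (b), let $\theta(t)$ be the finite list of the values $x(t)$ and $k(t)$ that occur in (3). The function $\theta$ is measurable and essentially separably valued. Hence, for almost every $t_0\in B$, each neighbourhood of $\theta(t_0)$ has a preimage of positive measure in $B$. Choose such a $t_0$ at which (3) has a solution $(v_j)$. Put $x_j=x$ if $f_j=\delta_x$, and $x_j\equiv v_j$ otherwise. These functions solve (3) wherever $\theta(t)$ is close enough to $\theta(t_0)$. ∎

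A *local functional* of a system is a linear map $\varphi:\mathcal M\to L^0$ for which there is a gauge $p$ such that $|\varphi(x)|\le p(x)$ a.e., for each $x$. These maps form a linear space $\mathcal D$. If $a$ is real and measurable, then $|\varphi(ax)-q\varphi(x)|\le|a-q|\,p(x)$ a.e. for every rational $q$. Hence $\varphi(ax)=a\varphi(x)$. For $f\in\mathcal F$ we fix a version of

$$f^\varphi=\operatorname*{ess\,sup}_{x\in\mathcal M}\,\big[\varphi(x)-f(x)\big]. \tag{4}$$

The family in brackets is directed upward, as one sees by pasting two sections along a measurable set. Thus $f^\varphi$ is the limit a.e. of an increasing sequence from this family.

An *enlargement* of $T$ is a complete measure space $(\hat T,\hat{\mathcal A},\hat\mu)$ with a measure-preserving surjection $\pi:\hat T\to T$ such that

* every set in $\hat{\mathcal A}$ differs by a null set from some $\pi^{-1}(A)$ with $A\in\mathcal A$;
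* a subset of $T$ is null whenever its preimage is null.

We regard functions on $T$ as functions on $\hat T$ by composing with $\pi$. This identifies the two spaces $L^0$. An enlargement of an enlargement of $T$ is again an enlargement of $T$.

**Theorem 1.** *For every system there are an enlargement $\hat T$ and, for $\varphi\in\mathcal D$ and $s\in\hat T$, elements $\xi_\varphi(s)\in V_{\pi s}^\#$ depending linearly on $\varphi$, such that for each $\varphi\in\mathcal D$, $x\in\mathcal M$ and $f\in\mathcal F$,*

$$\langle x,\xi_\varphi\rangle=\varphi(x)\quad\text{and}\quad f^*(\xi_\varphi)=f^\varphi\qquad\hat\mu\text{-a.e.} \tag{5}$$

*Here $f^*(\xi_\varphi)$ denotes $s\mapsto f^*(\pi s,\xi_\varphi(s))$.*

*Proof.* Choose a Hamel basis of $\mathcal D$, and for each basis element $\psi$ a gauge $p_\psi$ dominating it. Let $K_t$ be the set of linear maps $u:\mathcal D\to V_t^\#$ such that $u(\psi)\le p_\psi(t,\cdot)$ for all basis elements $\psi$. It is nonempty and convex. By Tychonoff's theorem it is compact for the topology defined by the functions $u\mapsto\langle v,u(\varphi)\rangle$. Put

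$$C_t(\varphi,f)=\{u\in K_t\mid f^*(t,u(\varphi))\le f^\varphi(t)\}.$$

This is the closed subset of $K_t$ defined by the inequalities

$$\langle v,u(\varphi)\rangle\le\alpha+\beta\qquad\big(v\in V_t;\ \ \alpha,\beta\in\mathbb Q;\ \ \alpha>f(t,v),\ \ \beta>f^\varphi(t)\big). \tag{6}$$

We claim that for every sequence of pairs $(\varphi_n,f_n)$,

$$\bigcap_n C_t(\varphi_n,f_n)\ne\emptyset\quad\text{for almost every }t. \tag{7}$$

Suppose that the intersection is empty at $t$. By compactness, finitely many inequalities (6), say

$$\langle v_j,u(\varphi_{n_j})\rangle\le\alpha_j+\beta_j,\qquad j=1,\dots,m,$$

have no common solution in $K_t$. Their left sides map $K_t$ onto a compact convex subset of $\mathbb R^m$. Separating it strictly from $\{z\mid z_j\le\alpha_j+\beta_j\text{ for all }j\}$, we find $\lambda_j\ge0$ with

$$\sum_j\lambda_j(\alpha_j+\beta_j)<\min_{u\in K_t}\sum_j\lambda_j\langle v_j,u(\varphi_{n_j})\rangle .$$

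Write $\varphi_{n_j}=\sum_i b_{ij}\psi_i$ with finitely many distinct basis elements $\psi_i$, and put $a_{ij}=\lambda_jb_{ij}$. The values $u(\psi_i)$ can be chosen independently. By the Hahn–Banach theorem, the minimum therefore equals

$$-\sum_i p_{\psi_i}\Big(t,\sum_j a_{ij}v_j\Big).$$

By continuity we may take the $\lambda_j$ rational. We can then choose rational numbers $\gamma_i>p_{\psi_i}(t,\sum_ja_{ij}v_j)$ such that

$$\sum_j\lambda_j(\alpha_j+\beta_j)+\sum_i\gamma_i<0. \tag{8}$$

Thus $t$ lies in the measurable set $B$ on which $f_{n_j}^{\varphi_{n_j}}<\beta_j$ for all $j$, and (3) is solvable at $t$ for the integrands $f_{n_j}$ and the gauges $p_{\psi_i}$.

There are only countably many choices of $m,n_j,\alpha_j,\beta_j,\lambda_j,\gamma_i$. If (7) fails, one choice occurs on a non-null set of $t$. By (S3), the inequalities (3) then have a solution $x_j\in\mathcal M$ on a subset of $B$ of positive measure. Almost everywhere on that subset, (4) gives $\varphi_{n_j}(x_j)\le\alpha_j+\beta_j$, and so

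$$\sum_j\lambda_j(\alpha_j+\beta_j)\ \ge\ \sum_j\lambda_j\varphi_{n_j}(x_j)=\sum_i\psi_i\Big(\sum_ja_{ij}x_j\Big)\ \ge\ -\sum_i\gamma_i .$$

This contradicts (8) and proves (7).

Now define

$$\hat T=\{(t,u)\mid u\in K_t\},\qquad \pi(t,u)=t,\qquad \xi_\varphi(t,u)=u(\varphi).$$

We use the classical extension of a measure by a σ-ideal. Let $\mathcal N$ be the σ-ideal of subsets of $\hat T$ generated by the preimages of null sets and by all the sets $\{(t,u)\mid u\notin C_t(\varphi,f)\}$. Each member of $\mathcal N$ is covered by countably many generators. By (7), therefore, $\pi^{-1}(A)\in\mathcal N$ only if $A$ is null. Consequently

$$\hat\mu\big(\pi^{-1}(A)\,\triangle\,N\big)=\mu(A),\qquad A\in\mathcal A,\ N\in\mathcal N, \tag{9}$$

is a well-defined complete measure on the σ-algebra of such sets. It makes $\hat T$ an enlargement.

By construction, $f^*(\xi_\varphi)\le f^\varphi$ a.e. For $f=\delta_x$ this reads $\langle x,\xi_\varphi\rangle\le\varphi(x)$, because $\varphi(z)=\varphi(x)$ a.e. on $\{z=x\}$. Replacing $x$ by $-x$ gives the first equality in (5). Finally, for a suitable sequence $(x_n)$,

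$$f^\varphi=\sup_n\big[\varphi(x_n)-f(x_n)\big]=\sup_n\big[\langle x_n,\xi_\varphi\rangle-f(x_n)\big]\le f^*(\xi_\varphi)\quad\text{a.e.}\qquad∎$$

**Remark.** The construction recovers the usual densities. Suppose that $\ell\in\mathcal F$ is linear in $v$ and that $\varphi(x)=\ell(x)$ for all $x\in\mathcal M$. Then $\ell^\varphi=0$, so (5) forces

$$\xi_\varphi(s)=\ell(\pi s,\cdot)\quad\text{for almost every }s. \tag{10}$$

## §3. The Conjugate on the Full Dual.

Fix a system and the enlargement given by Theorem 1. An *exhaustion* is an increasing sequence of sets of finite measure that covers almost all of $T$. We call a linear subspace $L$ of $\mathcal M$ *decomposable* if

* $1_Ax\in L$ whenever $x\in L$ and $\mu(A)<\infty$;
* each $x\in\mathcal M$ has an exhaustion $(S_n)$ with $1_{S_n}x\in L$ for all $n$.

The decomposable spaces of [10] have these properties.

A linear functional $\Lambda$ on $L$ is *tame* if

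**(T1)** $\sup\{|\Lambda(1_Ax)|\mid\mu(A)<\infty\}<\infty$ for each $x\in L$;

**(T2)** there is a gauge $p$ such that $\Lambda(x)\le1$ whenever $x\in L$ and $p(x)\le1$ a.e.

It is *singular* if each $x\in L$ has an exhaustion $(S_n)$ such that $\Lambda(1_Ax)=0$ for all $n$ and all measurable $A\subset S_n$.

For example, suppose that a norm $\|\cdot\|$ is a gauge, and let $L=\{x\in\mathcal M\mid\|x(\cdot)\|\in L^r\}$ with $1\le r\le\infty$. Then $L$ is decomposable and every continuous $\Lambda$ is tame. In (T2) one takes $p(t,v)=(1+\|\Lambda\|)\|v\|/w(t)$, where $w>0$ and $\|w\|_r\le1$.

**Proposition 2.** *Let $\Lambda$ be tame on a decomposable space $L$. There is exactly one $\varphi\in\mathcal D$ such that $\varphi(L)\subset L^1$ and the functional*

$$\Lambda_s(x)=\Lambda(x)-\int_T\varphi(x)\,d\mu$$

*is singular. It depends linearly on $\Lambda$. It is dominated by $kp$, where $p$ is as in* (T2) *and $k$ is summable.*

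*Proof.* By (T2), $\Lambda$ vanishes on functions that are zero a.e. For $x\in L$, the set function $A\mapsto\Lambda(1_Ax)$ is thus bounded and finitely additive on the sets of finite measure, and it vanishes on null sets.

On a set of finite measure, the Yosida–Hewitt theorem [14] writes such a set function as an indefinite integral plus a remainder that vanishes on all measurable subsets of the members of an exhaustion. Apply this to each piece of a countable partition of $T$ into sets of finite measure. We obtain $\varphi(x)\in L^0$ and an exhaustion $(S_n)$ such that

$$1_Ax\in L\quad\text{and}\quad\Lambda(1_Ax)=\int_A\varphi(x)\,d\mu\qquad\text{for all measurable }A\subset S_n. \tag{11}$$

By (T1), $\varphi(x)$ is summable.

The termwise intersection of two exhaustions is an exhaustion. Hence (11) determines $\varphi(x)$, and $\varphi(x)$ is linear in $x$ and in $\Lambda$. It also follows that $\varphi(1_Ax)=1_A\varphi(x)$ when $\mu(A)<\infty$. For $x\in\mathcal M$, take an exhaustion with $1_{S_n}x\in L$, and define $\varphi(x)=\varphi(1_{S_n}x)$ on $S_n$. This is the unique linear extension to $\mathcal M$ that commutes with multiplication by characteristic functions. Every $x\in\mathcal M$ satisfies (11) for some exhaustion.

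Let $U=\{x\in\mathcal M\mid p(x)\le1\text{ a.e.}\}$. By (11) and (T2), $\int\varphi(x)^+d\mu\le1$ for $x\in U$. The family $\varphi(U)$ is directed upward and contains $0$, so its essential supremum $k$ is nonnegative and summable. For $x\in\mathcal M$ and rational $q>0$, the sections $\pm q^{-1}1_{\{p(x)\le q\}}x$ belong to $U$. Therefore $|\varphi(x)|\le qk$ a.e. on $\{p(x)\le q\}$, and so $|\varphi(x)|\le kp(x)$ a.e.

Thus $\varphi\in\mathcal D$. For a local functional with $\varphi(L)\subset L^1$, singularity of $\Lambda_s$ is exactly condition (11) on $L$. This gives both existence and uniqueness. ∎

We call $\xi_\Lambda=\xi_\varphi$ the *density* of $\Lambda$. We now come to the main result.

**Theorem 2.** *Consider any system, for instance a Souslin system. Let $L$ be decomposable and let $\Lambda$ be tame on $L$. Then*

$$\Lambda(x)=\int_{\hat T}\langle x,\xi_\Lambda\rangle\,d\hat\mu+\Lambda_s(x),\qquad x\in L. \tag{12}$$

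*For every $f\in\mathcal F$ such that $D=\{x\in L\mid I_f(x)<+\infty\}$ is nonempty, $f^*(\xi_\Lambda)$ is measurable and*

$$I_f^*(\Lambda)=\int_{\hat T}f^*(\pi s,\xi_\Lambda(s))\,\hat\mu(ds)+\sup_{x\in D}\Lambda_s(x). \tag{13}$$

*Neither term on the right is $-\infty$. The enlargement does not depend on $L$, $\Lambda$ or $f$, and $\xi_\Lambda$ is linear in $\Lambda$ and independent of $f$.*

*Proof.* Formula (12), the measurability and the last sentence follow from Theorem 1 and Proposition 2. By (5), the integral in (13) equals $\int f^\varphi d\mu$.

Put $h(x)=\varphi(x)-f(x)$ for $x\in\mathcal M$. If $z\in D$, then $h(z)$ majorizes a summable function, and

$$\Lambda(z)-I_f(z)=\int_Th(z)\,d\mu+\Lambda_s(z). \tag{14}$$

Since $h(z)\le f^\varphi$, we obtain $\int f^\varphi d\mu>-\infty$ and the inequality $\le$ in (13).

For the converse, fix $z\in D$ and take any $x\in\mathcal M$ with $h(x)\ge h(z)$. Apply (11) to $x-z$, and put $z_n=z+1_{S_n}(x-z)$. Then $z_n\in L$ and $\Lambda_s(z_n)=\Lambda_s(z)$. Moreover $h(z)\le h(z_n)\uparrow h(x)$ a.e. The bound $f(z_n)\le\varphi(z_n)-h(z)$ shows that $z_n\in D$. By (14) and monotone convergence,

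$$I_f^*(\Lambda)\ge\int_Th(x)\,d\mu+\Lambda_s(z).$$

Let $h(x)$ increase to $f^\varphi$ along a sequence, and then take the supremum over $z\in D$. ∎

**Corollary 1.** *In Theorem 2, let $z\in L$ with $I_f(z)$ finite. Then $\Lambda$ is a subgradient of $I_f$ at $z$ if and only if $\xi_\Lambda(s)$ is a subgradient of $f(\pi s,\cdot)$ at $z(\pi s)$ for almost every $s$, and $\Lambda_s(x-z)\le0$ for all $x\in D$.*

*Proof.* By (12) and (13), $I_f^*(\Lambda)+I_f(z)-\Lambda(z)$ is the sum of $\sup_{x\in D}\Lambda_s(x-z)\ge0$ and the integral of $f^*(\xi_\Lambda)+f(z)-\langle z,\xi_\Lambda\rangle\ge0$. ∎

To recover [10, Theorem 2], let $\Lambda(x)=\int\langle x,y\rangle\,d\mu$ with $y$ as in that theorem. This functional is tame, with $p(t,v)=|\langle v,y(t)\rangle|/w(t)$, where $w>0$ and $\int w\,d\mu\le1$. Here $\Lambda_s=0$, and $\xi_\Lambda=y$ by (10).

To recover [10, Theorem 3], let $V$ be separable and reflexive, and let $\Lambda$ be continuous on $L^\infty_V$. By (5), applied to constant sections and to the indicator of the unit ball, $\xi_\Lambda$ is a.e. $V^*$-valued and weakly measurable. It therefore agrees a.e. with a measurable function on $T$. A functional singular in the sense of [10] is singular in ours, so the two decompositions coincide and (13) becomes (2).

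We turn to Orlicz spaces. Let $V$ be a separable Banach space and let $f:T\times V\to[0,+\infty]$ be jointly measurable. Assume that each $f(t,\cdot)$ is convex and even and vanishes at $0$. No continuity is assumed. Let $L_f$ be the space of measurable $x$ for which

$$\|x\|_f=\inf\{\lambda>0\mid I_f(x/\lambda)\le1\}<\infty .$$

We use the Souslin system with $V_t=\{v\mid f(t,v/n)<\infty\text{ for some }n\}$. Each $x\in L_f$ becomes a section after a change on a null set. Let $M$ be the space of those $\xi_\varphi$, $\varphi\in\mathcal D$, for which

$$\|\xi_\varphi\|_M=\inf_{\lambda>0}\frac1\lambda\Big(1+\int_{\hat T}f^*(\lambda\xi_\varphi)\,d\hat\mu\Big)<\infty .$$

**Corollary 2.** *Under* (12)*, the dual of $L_f$ is the direct sum of $M$ and the space of continuous singular functionals, and $\|\Lambda\|=\|\xi_\Lambda\|_M+\|\Lambda_s\|$.*

*Proof.* Let $(T_n)$ be an exhaustion. For $x\in\mathcal M$, the sets $T_n\cap\{f(x/n)\le1\}$ form an exhaustion, so $L_f$ is decomposable.

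Take $w>0$ with $\int w\,d\mu\le1$, and let $p(t,\cdot)$ be the Minkowski functional of $\{f(t,\cdot)\le w(t)\}$ on $V_t$. Then $p$ is a gauge, and $p(x)\le1$ a.e. implies $\|x\|_f\le1$. Hence every continuous $\Lambda$ is tame.

Since $I_f\ge0$ and $I_f(0)=0$, Lagrange duality and (13) give

$$\|\Lambda\|=\sup_{I_f(x)\le1}\Lambda(x)=\inf_{\lambda>0}\frac{1+I_f^*(\lambda\Lambda)}{\lambda}=\|\xi_\Lambda\|_M+\sup_D\Lambda_s .$$

In particular $\xi_\Lambda\in M$. Conversely, by Fenchel's inequality, each element of $M$ is the density of a continuous functional with no singular part. Thus $\Lambda_s$ is continuous. The displayed formula, applied to $\Lambda_s$, gives $\|\Lambda_s\|=\sup_D\Lambda_s$. ∎

## §4. Conjugates of Higher Order.

Selection theorems are not available in the higher duals of a Banach space. Nevertheless, property (S3) passes to the dual, because a nonmeasurable solution of (3) can there be averaged into a measurable one.

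Call a system *normed* if $V_t=X$ is a fixed Banach space, the gauges are the functions $k(t)\|v\|$, and $\mathcal F$ contains the norm and the indicator of the unit ball. For that indicator, (5) gives

$$\|\xi_\varphi\|=|\varphi|:=\operatorname{ess\,sup}\{\varphi(x)\mid x\in\mathcal M,\ \|x(\cdot)\|\le1\}<\infty\quad\text{a.e.} \tag{15}$$

Let $\mathcal M'$ consist of the functions $\hat T\to X^*$ that agree a.e. with some $\xi_\varphi$. Let $\mathcal F'$ consist of the $\delta_\xi$ with $\xi\in\mathcal M'$, together with the conjugates $f^*$ of the $f\in\mathcal F$, restricted to $X^*$. Let $\mathcal P'$ consist of the nonnegative measurable multiples of the dual norm.

**Proposition 3.** *If $(\mathcal M,\mathcal F,\mathcal P)$ is a normed system over $T$, then $(\mathcal M',\mathcal F',\mathcal P')$ is a normed system over $\hat T$.*

*Proof.* For measurable $a$ and rational $q$, (15) gives $\|\xi_{a\varphi}-q\xi_\varphi\|=|a-q|\,|\varphi|$ a.e. Hence $\xi_{a\varphi}=a\xi_\varphi$ a.e., so $\mathcal M'$ is stable under measurable multipliers. Condition (S1) follows from (5) and (15), and (S2) holds by definition. Conjugation exchanges norms and indicators of unit balls. It remains to prove (S3).

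Suppose that $v_j(s)\in X^*$ solve (3) at every point $s$ of a non-null set $A\subset B$, for integrands $g_j\in\mathcal F'$ and gauges $k_i\|\cdot\|$. Neither $A$ nor the $v_j$ need be measurable. After passing to a non-null subset, we have constants $R$, $\alpha_j'<\alpha_j$ and $\gamma_i'<\gamma_i$ such that, on $A$,

$$\|v_j\|\le R,\qquad g_j(v_j)\le\alpha_j',\qquad k_i\Big\|\sum_ja_{ij}v_j\Big\|\le\gamma_i'.$$

Let $H\subset B$ be a measurable hull of $A$. Consider the real functions $h$ on $A$ whose absolute value is majorized by a real measurable function. Each has an essentially least measurable majorant $\bar h\in L^0(H)$, and the map $h\mapsto\bar h$ is sublinear.

By the Hahn–Banach–Kantorovich theorem [1], every sublinear map into a Dedekind complete vector lattice majorizes a linear map. We thus obtain a linear map $m$ with $m(h)\le\bar h$. For every measurable extended-real-valued $\rho$,

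$$h\le\rho\ \text{ a.e. on }A\quad\Longrightarrow\quad m(h)\le\rho\ \text{ a.e. on }H. \tag{16}$$

For $x\in\mathcal M$, put $\varphi_j(x)=m(\langle x,v_j\rangle)$ on $H$ and $\varphi_j(x)=0$ off $H$. By (16), $|\varphi_j(x)|\le R\|x(\cdot)\|$, so $\varphi_j\in\mathcal D$. We show that the $\xi_{\varphi_j}$ solve (3) a.e. on $H$.

If $g_j=f^*$, then $\langle x,v_j\rangle\le f(x)+\alpha_j'$ on $A$ for every $x\in\mathcal M$. By (16), $f^{\varphi_j}\le\alpha_j'$ a.e. on $H$. By (5), $g_j(\xi_{\varphi_j})\le\alpha_j'$ a.e. on $H$.

If $g_j=\delta_\xi$, where $\xi=\xi_\chi$ a.e., then $\alpha_j>0$ and $v_j=\xi$ on $A$. By (16), $\varphi_j(x)=\chi(x)$ a.e. on $H$ for every $x$. By (15), $\xi_{\varphi_j}=\xi$ a.e. on $H$.

Finally, if $\|x(\cdot)\|\le1$, then $\langle x,\sum_ja_{ij}v_j\rangle\le\gamma_i'/k_i$ on $A$, the right side being read as $+\infty$ where $k_i=0$. By (16) and (15), $k_i\|\sum_ja_{ij}\xi_{\varphi_j}\|\le\gamma_i'$ a.e. on $H$. ∎

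Let $X^{(n)}$ denote the $n$th dual of $X$. Put $f^{(0)}=f$, and let $f^{(n+1)}(t,\cdot)$ be the conjugate of $f^{(n)}(t,\cdot)$ on $X^{(n+1)}$. Define $(I_f)^{(n)}$ on the $n$th dual of the Bochner space $L^r_X$ in the same way. Let $r_n=r$ for even $n$ and $r_n=r/(r-1)$ for odd $n$.

**Theorem 3.** *Let $X$ be a Banach space. There are an enlargement $\hat T$ and linear spaces $\mathcal M_n$ of functions $\hat T\to X^{(n)}$, where $\mathcal M_0$ consists of the strongly measurable functions on $T$, with the following properties for all $n\ge0$ and $1<r<\infty$.*

(a) *The $n$th dual of $L^r_X$ is isometric to*

$$L_n=\{\xi\in\mathcal M_n\mid\|\xi(\cdot)\|\in L^{r_n}(\hat\mu)\},$$

*taken modulo equality a.e. The pairing of $L_n$ with $L_{n+1}$ is $\int\langle\xi,\zeta\rangle\,d\hat\mu$.*

(b) *Let $f$ be a Borel function on $X$ independent of $t$ or, if $X$ is separable, any jointly measurable integrand. If neither $I_f$ nor $I_f^*$ is identically $+\infty$, then*

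$$(I_f)^{(n)}(\xi)=\int_{\hat T}f^{(n)}(\pi s,\xi(s))\,\hat\mu(ds)\qquad\text{for all }\xi\in L_n. \tag{17}$$

*Proof.* If $X$ is separable, start from the Souslin system on $X$, retaining only the gauges $k\|\cdot\|$. Otherwise start from the system of Proposition 1(b). Repeated use of Theorem 1 and Proposition 3 gives enlargements $T=T_0\leftarrow T_1\leftarrow\cdots$ and normed systems $(\mathcal M_n,\mathcal F_n,\mathcal P_n)$ over $T_n$ with values in $X^{(n)}$. If $f\in\mathcal F_0$, then $f^{(n)}\in\mathcal F_n$. We first prove (a) and (b) with $\mathcal M_n$ living on $T_n$.

Every continuous $\Lambda$ on $L_n$ is tame. Along any exhaustion, $1_{S_k}x\to x$ in $L_n$ and $\varphi(1_{S_k}x)\to\varphi(x)$ in $L^1$. Hence $\Lambda_s=0$. The integrand $\|\cdot\|^{r_n}/r_n$ is the $n$th conjugate of $\|\cdot\|^r/r$, so it belongs to $\mathcal F_n$. For this integrand, (13) says that $\|\Lambda\|$ is the norm of $\xi_\Lambda$ in $L_{n+1}$. Conversely, by Hölder's inequality, each element of $L_{n+1}$ is the density of a continuous functional. This proves (a).

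None of the functionals $(I_f)^{(n)}$ is identically $+\infty$, because $(I_f)^{(n+2)}\le(I_f)^{(n)}$ on the canonical image of $L_n$. Thus (13) applies at every step, and (17) follows by induction.

It remains to place all the $\mathcal M_n$ on one space. Let $\hat T$ be the inverse limit of the sets $T_n$, and let $\mathcal N$ be the σ-ideal generated by the preimages of their null sets. We claim that a set $A\subset T_l$ whose preimage belongs to $\mathcal N$ is null. Granting this, (9) makes $\hat T$ an enlargement of every $T_l$, and all the formulas can be pulled back to it.

Let the preimage of $A$ be covered by the preimages of null sets $N_n^0\subset T_n$, $n\ge l$. Recall that the points of $T_{n+1}$ are pairs $(s,u)$ with $s\in T_n$ and $u\in K_s$. Use (7) and the description of the null sets of $T_{n+1}$ to choose, by recursion on $k$, null sets $N_n^k\subset T_n$ and countable families $\mathcal C_n^k$ of pairs $(\varphi,g)$ from the $n$th system. We choose both increasing in $k$, and such that for $s\notin N_n^{k+1}$ the compact set

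$$\bigcap\{C_s(\varphi,g)\mid(\varphi,g)\in\mathcal C_n^{k+1}\}$$

is nonempty and each of its elements $u$ satisfies $(s,u)\notin N_{n+1}^k$.

Put $N_n=\bigcup_kN_n^k$. For $s\notin N_n$, these compact sets decrease with $k$ and so have a common element $u$. Then $(s,u)\notin N_{n+1}$. Hence every point of $T_l\setminus N_l$ extends to a point of $\hat T$ that avoids all the $N_n$, $n\ge l$. Therefore $A\subset N_l$, which proves the claim. ∎

## §5. A Criterion for Dispensing with the Enlargement.

Let $X$ be a separable Banach space, and give $Y=X^*$ its weak\* topology. Then $Y$ is a Souslin space on which the norm is Borel. The space $L^\infty_Y$ of essentially bounded weak\* measurable functions is the dual of $L^1_X$. Theorem 2 applies to every $\Lambda$ in $(L^\infty_Y)^*=(L^1_X)^{**}$. By Proposition 2, and by (5) for the indicator of the unit ball, $\xi_\Lambda$ takes its values in $X^{**}$ almost everywhere.

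The positive half of the next theorem is related to Talagrand's results on weak Cauchy sequences in $L^1_X$ [12]. The negative half uses large independent families in the manner of Hausdorff and Tarski; compare Kakutani and Oxtoby [6].

**Theorem 4.** *For a separable Banach space $X$, the following are equivalent.*

(a) *$X$ has no subspace isomorphic to $\ell^1$.*

(b) *For every complete σ-finite space $T$ and every $\Lambda\in(L^\infty_Y)^*$, there is $\zeta:T\to X^{**}$ such that $(t,y)\mapsto\langle y,\zeta(t)\rangle$ is jointly measurable and formulas* (12) *and* (13) *hold with $T,\mu,\zeta$ in place of $\hat T,\hat\mu,\xi_\Lambda$, for all jointly measurable $f$ on $T\times Y$ with $D\neq\emptyset$.*

(c) *For every complete probability space $T$, each $\Lambda\in(L^\infty_Y)^*$ with $\Lambda_s=0$ has the form $\Lambda(y)=\int_T\langle y(t),\zeta(t)\rangle\,\mu(dt)$ for some function $\zeta:T\to X^{**}$.*

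*Proof.* (a) ⇒ (b). Write $\xi=\xi_\Lambda=\xi_\varphi$, and let $K$ be the unit ball of $Y$, a compact metrizable space. By the theorem of Odell and Rosenthal [8], condition (a) implies that each element of $X^{**}$ is of the first Baire class on $K$. Its restriction to any nonempty closed subset of $K$ therefore has a point of continuity.

Fix $\varepsilon>0$. Call a measurable set $O\subset T\times K$ *good* if there is a real measurable function $b$ on $O$ such that, for almost every $s$,

$$|\langle y,\xi(s)\rangle-b(\pi s,y)|\le\varepsilon\quad\text{for all }y\text{ with }(\pi s,y)\in O .$$

Measurable subsets and countable unions of good sets are good. Let $(U_n)$ be a countable base of $K$. For each $n$, choose an essentially largest $A_n\in\mathcal A$ such that $A_n\times U_n$ is good. The set $O=\bigcup_nA_n\times U_n$ is good, and its complement $F$ in $T\times K$ has closed sections $F_t$.

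Apply (5) to $\pm\varphi$ and the indicator of $F\cap(T\times U_n)$. We obtain measurable functions $c_n,d_n$ on $T$ such that, for almost every $s$, the supremum and infimum of $\xi(s)$ on $F_{\pi s}\cap U_n$ are $c_n(\pi s)$ and $d_n(\pi s)$. Let $B_n$ be the set where both are finite and $c_n-d_n\le\varepsilon$.

The set $F\cap(B_n\times U_n)$ is good, with $b(t,y)=c_n(t)$. So $B_n\times U_n$ is good, and $B_n\subset A_n$ up to a null set. But $F_t\cap U_n=\emptyset$ for $t\in A_n$, so $c_n=-\infty$ a.e. on $A_n$. Thus each $B_n$ is null.

On the other hand, for almost every $s$ with $F_{\pi s}\neq\emptyset$, a point of continuity of $\xi(s)$ on $F_{\pi s}$ places $\pi s$ in some $B_n$. Hence $F_t$ is empty for almost every $t$, and $T\times K$ is good.

Take the corresponding functions $b_m$ for $\varepsilon=1/m$, and put $b=\limsup_m b_m$. Then $b(\pi s,\cdot)=\xi(s)$ on $K$ for almost every $s$. The set of $t$ for which $b(t,\cdot)$ is not the restriction of an element $\zeta(t)\in X^{**}$ has null preimage, so it is null. Put $\zeta=0$ there. Then $\langle y,\zeta(t)\rangle$ is jointly measurable, and $\xi=\zeta\circ\pi$ a.e. Since sets with null preimage are null, the identities (5) hold for $\zeta$ a.e. on $T$. Theorem 2 now gives (b).

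(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that $(e_n)$ lies in the unit ball of $X$ and is equivalent to the usual basis of $\ell^1$. Let $\mathfrak c$ be the cardinality of the continuum, and let $I$ be a set of cardinality $2^{\mathfrak c}$. Choose distinct sets $E_{i,n}\subset\mathbb R$ for $(i,n)\in I\times\mathbb N$.

Let $T$ be the set of pairs $(C,\mathcal E)$, where $C\subset\mathbb R$ is countable and $\mathcal E$ is a countable family of subsets of $C$. Then $T$ has cardinality $\mathfrak c$. Put

$$\omega_{i,n}(C,\mathcal E)=\begin{cases}\ \ \,1&\text{if }E_{i,n}\cap C\in\mathcal E,\\-1&\text{otherwise.}\end{cases}$$

Countably many distinct sets have distinct traces on a suitable $C$. So any countable family of the $\omega_{i,n}$ takes any prescribed signs at some point of $T$. The range of $\omega:T\to\{-1,1\}^{I\times\mathbb N}$ therefore meets every nonempty set in the product σ-algebra. The coin-tossing measure thus pulls back to a probability on $T$. Let $\mu$ be its completion. Under $\mu$, the $\omega_{i,n}$ are independent and symmetric.

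By the Hahn–Banach theorem, every sequence of signs has the form $(\langle e_n,y\rangle)_n$ with $y$ in a fixed ball of $Y$. The selection theorem then gives $y_i\in L^\infty_Y$ with $\langle e_n,y_i(t)\rangle=\omega_{i,n}(t)$ for all $n$.

Fix $\sigma\in\{-1,1\}^I$. For each finite $J\subset I$ and almost every $t$, there is a least $n$ such that $\omega_{i,n}(t)=\sigma_i$ for all $i\in J$. Put $x_J(t)=e_n$. Let $\Lambda_\sigma$ be a weak\* cluster point of the net of functionals $y\mapsto\int\langle x_J,y\rangle\,d\mu$. Then

$$|\Lambda_\sigma(y)|\le\int_T\|y(t)\|\,\mu(dt),\qquad \Lambda_\sigma(y_i)=\sigma_i\quad(i\in I).$$

We obtain $2^{2^{\mathfrak c}}$ distinct functionals, all without singular part. However, $Y$ has cardinality $\mathfrak c$, so $X^{**}$ has cardinality at most $2^{\mathfrak c}$. There are thus at most $(2^{\mathfrak c})^{\mathfrak c}=2^{\mathfrak c}$ functions from $T$ to $X^{**}$, and (c) fails. ∎

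**Remark.** The functionals $\Lambda_\sigma$ extend continuously to the dual of $L^r_X$ for $1<r<\infty$. So the enlargement cannot in general be omitted from Theorem 3 either, even for $n=2$ and $X=\ell^1$.

## References

1. C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, 2006, Chapter 1.
2. M. N. Bùi and P. L. Combettes, Interchange rules for integral functions, arXiv:2305.04872.
3. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.
4. J. G. Garrido, P. Pérez-Aros and E. Vilches, Integral functionals on nonseparable Banach spaces with applications, arXiv:2208.00507.
5. N. Gigli, D. Lučić and E. Pasqualetto, Duals and pullbacks of normed modules, arXiv:2207.04972.
6. S. Kakutani and J. C. Oxtoby, Construction of a non-separable invariant extension of the Lebesgue measure space, *Ann. of Math.* 52 (1950), 580–590.
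7. V. L. Levin, Convex integral functionals and the theory of lifting, *Russian Math. Surveys* 30 (1975), no. 2, 119–184.
8. E. Odell and H. P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, *Israel J. Math.* 20 (1975), 375–384.
9. T. Pennanen and A.-P. Perkkiö, Dual solutions in convex stochastic optimization, arXiv:2205.15825.
10. R. T. Rockafellar, Convex integral functionals and duality, in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 215–236.
11. T. Ruf, Non-separably valued Orlicz spaces I, arXiv:2204.12282.
12. M. Talagrand, Weak Cauchy sequences in $L^1(E)$, *Amer. J. Math.* 106 (1984), 703–724.
13. M. Valadier, Convex integrands on Souslin locally convex spaces, *Pacific J. Math.* 59 (1975), 267–276.
14. K. Yosida and E. Hewitt, Finitely additive measures, *Trans. Amer. Math. Soc.* 72 (1952), 46–66.
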